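# Tapered Primal-Dual Coordinate Descent: Near-Optimal Rates on Every Coupling Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the worst-case number of block gradients of $f$ needed to minimize $f(x)+g(x)+h(Ax)$. All three functions are convex, $f$ is block smooth, $g$ and $h$ are known and block separable, and $h$ is Lipschitz or an indicator function. The known matrix $A$ has bounded norm and couples the $n$ blocks along a given graph.

Our formula holds for every graph and all block smoothness constants, once it exceeds a constant number of passes. It depends on the graph through the growth of its balls. Consider equal block constants, in the range of accuracies where the coupling dominates and full-gradient methods have not yet taken over. On a $d$-dimensional lattice, the optimal error after $k$ block gradients then decays as $(n/k)^{(d+2)/(d+1)}$. This improves the $\mathcal O(n/k)$ rate of primal-dual coordinate descent, in particular for total variation regularization. On graphs of logarithmic diameter, the exponent $1$ cannot be improved.

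The upper bound comes from a method that updates overlapping, smoothly weighted patches. The lower bound holds for all randomized algorithms and uses blocks of large dimension.

## 1 Introduction

We study coordinate methods for the convex problem

$$F^\star=\min_x\Big\{F(x)=f(x)+\sum_{i=1}^n g_i(x_i)+\sum_{j=1}^m h_j\big((Ax)_j\big)\Big\},\tag{1}$$

where $f$ is smooth and each $g_i$ and $h_j$ has a computable proximal operator. A typical example is regression with a total variation penalty. There $f$ holds the data and is expensive, while $A$ is a sparse difference operator. The natural cost is the number $k$ of block gradients $\nabla_i f$.

When $h=0$, accelerated coordinate descent converges as $(n/k)^2$ with constants that involve only block smoothness [2, 3, 4]. Alacaoglu, Tran-Dinh, Fercoq and Cevher [1] proved the rate $\mathcal O(n/k)$ for the full template with their method SMART-CD. Later primal-dual and smoothing methods have the same exponent, and reach $(n/k)^2$ under strong convexity [5, 6, 7, 8]. Gradient sliding [9] and variance-reduced coordinate methods [10] are accelerated despite the coupling, but in general they pay for the global smoothness constant, which can be $n$ times larger.

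Is $n/k$ the true price of the term $h(Ax)$? We show that the answer depends on the geometry of the sparsity pattern of $A$.

**Our approach:** We replace coordinates by overlapping patches whose weights fall gradually to zero. Patches then interact only through the commutator of $A$ with the weights. For a patch of radius $\rho$, this commutator has norm about $\|A\|/\rho$. A larger patch thus sees a weaker coupling, but more curvature of $f$. Balancing the two effects around each block gives the optimal complexity.

Several ingredients are borrowed:

- Smoothing and non-uniform sampling are used as in [1, 11].
- Quadratic partitions of unity are familiar from the IMS localization formula [12].
- Our correction step is a localized, randomized form of the projection steps in [13, 14].
- Unequal smoothness constants are handled with Katyusha-type snapshots [15].

Overlapping decompositions have also been studied for dual total variation problems [16] and graph-structured problems [17]. Those works do not address block-gradient complexity.

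**Our contributions:** We define an explicit quantity $\mathcal N$ in (4) and prove the following under Assumption 1.

- Our method uses $\tilde{\mathcal O}(n+\mathcal N)$ block gradients in expectation (Theorems 3.3 and 3.4, Corollary 3.5).
- If $\mathcal N\ge128n$, every randomized algorithm needs $\Omega(\mathcal N)$ block gradients on some instance with high-dimensional blocks. This holds even with unlimited access to $g$, $h$ and $A$ (Theorem 4.1).

For equal block constants, the optimal error is $(n/k)^p$ up to logarithms, with $p$ as follows. The table concerns the range of accuracies specified in Section 4.2.

| Coupling graph | convex | $g$ strongly convex, $h$ Lipschitz |
|---|---|---|
| path | $3/2$ | $6$ |
| 2D lattice | $4/3$ | $4$ |
| 3D lattice | $5/4$ | $10/3$ |
| logarithmic diameter | $1$ | $2$ |

To our knowledge, the lattice exponents are new as both upper and lower bounds. The coordinate lower bounds in [18, 19] assume a span condition and do not depend on a coupling graph.

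**Paper organization:** Section 2 states the assumptions and defines $\mathcal N$. Section 3 gives the algorithm and its guarantees, and Section 4 gives the lower bound. The main proofs are in the supplementary document.

## 2 Preliminaries

**Notation:** Norms are Euclidean or spectral. We write $g=\sum_i g_i$, $h=\sum_j h_j$ and $H_n=\sum_{k\le n}1/k$. For $I\subseteq[n]$, the vector $\nabla_If$ is the gradient with the blocks outside $I$ set to zero. The Bregman distance is
$$\Delta_f(x,x')=f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle.$$
For a graph $G$ on $[n]$, $\mathrm d_G$ is the graph distance and $B(i,\rho)$ is the closed ball. The notation $\tilde{\mathcal O}$ hides logarithmic factors.

**Formal assumptions on the template:** The graph $G$, a point $x^0$, and positive numbers $L_i,L_f,a,R,D$ are given.

**Assumption 1.** The functions $f$, $g_i$, $h_j$ are proper, closed and convex on finite-dimensional spaces, and:

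(a) $f$ is differentiable, $\nabla_if$ is $L_i$-Lipschitz in $x_i$, and $\nabla f$ is $L_f$-Lipschitz, where $\max_iL_i\le L_f\le\sum_iL_i$.

(b) $\|A\|\le a$. If $A_{ji}\neq0$ and $A_{ji'}\ne0$ for some $j$ and $i\ne i'$, then $i$ and $i'$ are adjacent in $G$.

(c) Problem (1) has a solution with $\|x^\star-x^0\|\le R$, and one of the following holds.

- (i) $h$ is $D$-Lipschitz.
- (ii) $h$ is the indicator of a product $\mathcal K$ of closed convex sets, and the Lagrangian has a saddle point $(x^\star,y^\star)$ with $\|y^\star\|\le D$.

One may always take $L_f=\sum_iL_i$. A nonseparable $h$ is covered by $m=1$ and the complete graph. In case (i), a saddle point with $\|y^\star\|\le D$ exists automatically.

**The complexity measure:** For an accuracy $\varepsilon>0$, set

$$\mu=\frac{\varepsilon}{R^2},\quad \beta=\frac{\varepsilon}{D^2},\quad \sigma_i=\sqrt{\frac{L_i}{\mu}},\quad \sigma_f=\sqrt{\frac{L_f}{\mu}},\quad b=\frac{a}{\sqrt{\mu\beta}}.\tag{2}$$

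Let $\sigma(I)=\min\{(\sum_{i\in I}\sigma_i^2)^{1/2},\sigma_f\}$. With $b/0=\infty$, define

$$c_i=\max_{\rho=0,1,2,\dots}\min\big\{b/\rho,\ \sigma(B(i,\rho))\big\},\tag{3}$$

$$\mathcal N=\max_{\emptyset\ne W\subseteq[n]}\ |W|\,\min_{i\in W}\min\big\{c_i,\ \sigma_i\sqrt{|W|}\big\}.\tag{4}$$

The number $c_i$ balances coupling against curvature around block $i$. If all $L_i$ are equal, then $n\min_ic_i\le\mathcal N\le n\max_ic_i$. Changing $\varepsilon$ by a constant factor changes $\mathcal N$ by at most a constant factor.

**Smoothing and scaling:** Let $h_\beta(u)=\max_y\{\langle u,y\rangle-h^*(y)-\frac\beta2\|y\|^2\}$ and
$$F_\varepsilon(x)=f(x)+g(x)+\tfrac\mu2\|x-x^0\|^2+h_\beta(Ax).$$

The algorithm works in the variables $\sqrt\mu(x-x^0)$ and $\sqrt\beta\,y$, which we again call $z=(x,y)$. In these variables $f$ has constants $\sigma_i^2$ and $\sigma_f^2$, and $\|A\|\le b$. The saddle point $z^\natural$ associated with $F_\varepsilon$ is the unique solution of

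$$0\in\partial\psi(z^\natural)+Sz^\natural+\nabla f(x^\natural),\qquad Sz=(A^\top y,-Ax).\tag{5}$$

Here $S$ is skew-symmetric, and $\psi=\sum_v\psi_v$ is $1$-strongly convex and separable over the $n+m$ primal and dual blocks $v$. Primal vectors are padded with zeros where needed.

**Tapers:** A *cover* is a finite family of functions $\chi_C:[n]\to[0,1]$ with $\sum_C\chi_C^2=1$. We write $C$ both for the index and for the support of $\chi_C$, and call it a *patch*. Let $\mathrm{Lip}(\chi_C)$ be the largest change of $\chi_C$ along an edge of $G$.

Attach each dual block $j$ to one primal block $i$ with $A_{ji}\ne0$, or to any block if row $j$ vanishes. Give it the weights of that block. Let $X_C$ multiply each block of $z$ by its weight, and let $P_C$ project onto the blocks of positive weight. Then $\sum_CX_C^2=I$.

## 3 Tapered primal-dual randomized coordinate descent

### 3.1 The algorithm

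A *design* consists of a cover, a partition $[n]=I_0\cup I_1\cup\dots\cup I_M$, and rates $\lambda_C$ and $\nu_1,\dots,\nu_M$ such that

$$\begin{gathered}\lambda_C\ge\max\{10,\ b\,\mathrm{Lip}(\chi_C),\ \sigma(C)\},\qquad \nu_t\ge\max\{1,\sigma(I_t)\},\\ \lambda_C\ge\nu_t\quad\text{whenever } t\ge1 \text{ and } C\cap I_t\ne\emptyset.\end{gathered}\tag{6}$$

Gradients on $I_0$ are evaluated whenever they are needed. Gradients on the groups $I_1,\dots,I_M$ are stored and occasionally refreshed. On a first reading, one may take $M=0$.

**Algorithm 1 (TAPER-CD).** *Input:* a design and an iteration count $K$.

1. Set $\tau=(5\sum_C\lambda_C+5\sum_t\nu_t)^{-1}$, $\theta=\tau/(M+1)$, $q_C=5\tau\lambda_C$ and $\pi_t=5\tau\nu_t$.
2. Set $\tilde z=(\tilde x,\tilde y)=0$ and $\bar x=s^1=\dots=s^M=0$. Store $\nabla_{I_t}f(s^t)$ for $t\ge1$.
3. Repeat $K$ times:
   - Set
   $$\hat x=\frac{(1-\theta)\bar x+\tau\tilde x+\sum_t(\pi_t-\theta)s^t}{1+\sum_t\pi_t}.$$
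   - Draw one patch or one group, with probabilities $q_C$ and $\pi_t$.
   - *If patch $C$ is drawn,* evaluate $\hat g=\nabla_{I_0}f(\hat x)+\sum_{t\ge1}\nabla_{I_t}f(s^t)$ on $C$. Find $\xi=P_C\xi$, and subgradients $\zeta_v\in\partial\psi_v(\tilde z_v+\xi_v/\chi_C(v))$ on the patch, such that
   $$\eta:=X_C(\zeta+\hat g+S\tilde z)+P_CS\xi+\lambda_C\xi\quad\text{satisfies}\quad\|\eta\|\le\|\xi\|.\tag{7}$$
   With $\Gamma=\lambda_CX_C\xi+(X_CS-SX_C)\xi$, update
   $$\tilde z\leftarrow\tilde z+\frac{\Gamma}{5\lambda_C},\qquad \bar x\leftarrow\hat x+\frac{(X_C\xi)_x}{5\lambda_C}.$$
   - *If group $t$ is drawn,* let $\delta_t=\nabla_{I_t}f(\hat x)-\nabla_{I_t}f(s^t)$. Update $\tilde x\leftarrow\tilde x-\delta_t/(5\nu_t)$, $\bar x\leftarrow\hat x$ and $s^t\leftarrow\hat x$. Store the new gradient.
4. Obtain $x^{\rm out}$ by one proximal gradient step on $F_\varepsilon$ from $\tilde x$, with smooth part $f+h_\beta\circ A$ and step size $1/(\sigma_f^2+b^2)$. Return it in the original variables.

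**Theorem 3.1.** Under Assumption 1, for every design, the potential
$$\Phi=\Delta_f(\bar x,x^\natural)+\sum_{t=1}^M\Delta_f(s^t,x^\natural)+\tfrac12\|\tilde z-z^\natural\|^2$$
satisfies $\mathbb E\Phi_k\le(1-\theta)^k\Phi_0$ after $k$ iterations.

### 3.2 Efficient implementation

Solving (7) requires no further access to $f$.

**Proposition 3.2.** Condition (7) can be met by a deterministic routine in $\mathcal O((1+b/\lambda_C)\log(\lambda_C+b))$ steps. Each step uses two products with $P_CSP_C$ and one proximal operation on each block of the patch.

For the design constructed in Theorem 3.3, block $i$ takes part in $\tilde{\mathcal O}(1+\sigma_i+b)$ such steps in expectation. On graphs of bounded degree, the saving in gradients therefore costs only logarithmic factors in the worst-case work on $A$, $g$ and $h$.

When $M=0$, full vector updates can be avoided as in [3, 18]. Store $\bar x=\tilde x+(1-\tau)^ku$ at iteration $k$. Then $\hat x=\tilde x+(1-\tau)^{k+1}u$, and the update of $\bar x$ becomes
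$$u\leftarrow u+(1-\tau)^{-k-1}\frac{(X_C\xi-\Gamma)_x}{5\lambda_C}.$$
Only the patch and its neighbors are touched.

### 3.3 Case 1: Convergence for Lipschitz continuous $h$

Set
$$\ell=\ln\big[(M+1)(2+\sigma_f^2+b^2)^2\big],\qquad K=\lceil\ell/\theta\rceil.$$

**Theorem 3.3.** Let Assumption 1 hold with (c)(i). For every design, $\mathbb EF(x^{\rm out})-F^\star\le2\varepsilon$, and the expected number of block gradients is at most

$$2n+10(M+1)\ell\Big(\sum_C\lambda_C|C\cap I_0|+\sum_{t=1}^M\nu_t|I_t|\Big).\tag{8}$$

There is a design, depending only on $G$ and the numbers in (2), for which (8) is
$$\mathcal O\big((n+\mathcal N)\log^4(2n)\,\log(2n+\sigma_f+b)\big).$$

### 3.4 Case 2: Convergence for constrained problems

Write $F_0=f+g$.

**Theorem 3.4.** Let Assumption 1 hold with (c)(ii). With the same parameters and gradient counts as in Theorem 3.3,
$$\mathbb E\big[F_0(x^{\rm out})-F^\star+2D\operatorname{dist}(Ax^{\rm out},\mathcal K)\big]\le\tfrac72\varepsilon.$$
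Consequently, $|\mathbb EF_0(x^{\rm out})-F^\star|$ and $D\,\mathbb E\operatorname{dist}(Ax^{\rm out},\mathcal K)$ are both at most $\frac72\varepsilon$.

### 3.5 Other special cases

**Strongly convex $g$.** Faster rates under strong convexity were left as future work in [1]. The same algorithm applies.

**Corollary 3.5.** Let Assumption 1 hold with (c)(i), and let $g$ be $\mu$-strongly convex. Use this $\mu$ in (2), omit the added primal quadratic from $F_\varepsilon$, and add $\ln(1+\mu R^2/\varepsilon)$ to $\ell$. Then Theorem 3.3 holds, with the same term added to its last logarithm.

**No coupling.** If $G$ has no edges, then $c_i=\sigma_i$. In this case $\mathcal N$ is within a factor $H_n$ of $\sum_i\sigma_i$, the bound of [4].

**Lattices.** Call $G$ a *$d$-dimensional lattice* if its vertex set is $[s]^d$, it contains all nearest-neighbor edges, and all its edges have $\ell_\infty$-length one. This covers both isotropic and anisotropic total variation.

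**Corollary 3.6.** Let $G$ be such a lattice and let all $\sigma_i=\sigma$. Up to constants depending on $d$, we have $\mathcal N\asymp nE_d$, where

$$E_d=\min\big\{\sigma_f,\ \sigma+\sigma^{2/(d+2)}b^{d/(d+2)}\big\}.\tag{9}$$

An explicit design with $M=0$ uses $\mathcal O_d(n(1+E_d)\ell)$ block gradients in expectation.

For the three-dimensional TV-$\ell_1$ regression problem of [1], the number of passes is thus $\tilde{\mathcal O}(\varepsilon^{-4/5})$, with no polynomial dependence on $L_f$. The guarantee in [1] is $\mathcal O(\varepsilon^{-1})$.

## 4 Optimality

### 4.1 A lower bound for all randomized algorithms

An algorithm knows $g$, $h$, $A$ and all parameters, and may compute without restriction. It accesses $f$ by choosing any pair $(i,x)$ and receiving $f(x)$ and $\nabla_if(x)$.

**Theorem 4.1.** Fix $G$, the parameters of Assumption 1, and $\varepsilon$, with $\mathcal N\ge128n$. There are block dimensions for which the following holds. Suppose a randomized algorithm makes at most $\mathcal N/51200$ calls in expectation on every instance satisfying Assumption 1 with (c)(i). Then on some such instance, with $f$ quadratic, its output satisfies
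$$\mathbb EF(x^{\rm out})-F^\star>4\varepsilon.$$

The same conclusion holds in two further settings:

- under (c)(ii), for the error $F_0(x)-F^\star+D\operatorname{dist}(Ax,\mathcal K)$;
- in the setting of Corollary 3.5, when $\varepsilon\le\mu R^2$.

### 4.2 When is the rate $n/k$ optimal?

Let all $L_i=L$, and assume $\sigma=\sqrt{L/\mu}\ge128$. Accelerated coordinate descent on the smoothed problem needs $\tilde{\mathcal O}(\sigma+b)$ passes. Gradient sliding needs $\tilde{\mathcal O}(\sigma_f)$ passes.

**Lattices.** The optimal number of passes is $E_d$, up to one logarithm and constants depending on $d$. In the range
$$\sigma\le b\le\sigma(L_f/L)^{(d+2)/4},$$
we have $E_d\asymp\sigma^{2/(d+2)}b^{d/(d+2)}$. Solving $E_d=k/n$ for the accuracy gives
$$\varepsilon\asymp(aRD)^{\frac d{d+1}}(LR^2)^{\frac1{d+1}}\Big(\frac nk\Big)^{\frac{d+2}{d+1}}$$
in the convex case, and
$$\varepsilon\asymp\frac{a^2D^2}{\mu}\Big(\frac L\mu\Big)^{\frac2d}\Big(\frac nk\Big)^{2+\frac4d}$$
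in the strongly convex case. At $b=\sigma_f$, the gain over both earlier bounds is $(L_f/L)^{1/(d+2)}$, which can reach $n^{1/(d+2)}$.

**Small diameter.** If $G$ has diameter $\Delta\ge1$, then (3) gives
$$\max\{\sigma,\min\{b/\Delta,\sigma_f\}\}\le\mathcal N/n\le\max\{\sigma,\min\{b,\sigma_f\}\}.$$
When $\Delta=\mathcal O(\log n)$ and $\sigma\le b\le\sigma_f$, the rate $n/k$ is therefore optimal up to logarithms. The same is true of $(n/k)^2$ under strong convexity. This already happens on a balanced binary tree, so sparsity of $A$ alone does not permit a faster rate.

## 5 Conclusions

Under Assumption 1 and for $\mathcal N\ge128n$, formula (4) gives the worst-case block-gradient complexity of (1) up to logarithms. It interpolates between the accelerated rates of [3, 4], the rate of [1], and the sliding rate of [9].

Three questions remain open:

- Can the logarithmic factors be removed?
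- Are faster rates possible for scalar blocks or for a particular penalty? Our lower bound uses large blocks and specially chosen $g$, $h$ and $A$.
- What is the complexity when the column norms $\|A_i\|$ are prescribed individually? We prescribe $\|A\|$, which is comparable to the largest column norm on graphs of bounded degree.

---

# Supplementary document

## A Key lemmas

The first lemma is standard; compare [2].

**Lemma A.1.** In the scaled variables, for nonempty $I$ and $u$ supported on $I$,
$$\Delta_f(x+u,x)\le\tfrac12\sigma(I)^2\|u\|^2,\qquad \|\nabla_If(x)-\nabla_If(x')\|^2\le2\sigma(I)^2\Delta_f(x,x').$$

*Proof.* Let $w_i=\sigma_i^2/\sum_{i'\in I}\sigma_{i'}^2$ and write $x+u=\sum_{i\in I}w_i(x+u_i/w_i)$. Convexity and block smoothness give the first inequality with the constant $\sum_{i\in I}\sigma_i^2$. Global smoothness gives it with $\sigma_f^2$.

For the second inequality, apply the first to the nonnegative function $\Delta_f(\cdot,x')$ at $x$, and minimize over $u$. ∎

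**Lemma A.2.** For every patch, $\|X_CS-SX_C\|\le b\,\mathrm{Lip}(\chi_C)$.

*Proof.* We use Bernstein's inequality [20]: an entire function of exponential type at most $\delta$, bounded by $b$ on $\mathbb R$, has derivative bounded by $\delta b$ on $\mathbb R$.

For unit vectors $z,z'$, consider
$$p(t)=z'^\top e^{\m{i}tX_C}Se^{-\m{i}tX_C}z=\sum_{u,v}e^{\m{i}t(\chi_C(u)-\chi_C(v))}\,z_u'^\top S_{uv}z_v.$$
It is bounded by $b$ on $\mathbb R$. If $S_{uv}\neq0$, then Assumption 1(b) and the attachment of the dual blocks give $|\chi_C(u)-\chi_C(v)|\le\mathrm{Lip}(\chi_C)$. Hence
$$|z'^\top(X_CS-SX_C)z|=|p'(0)|\le b\,\mathrm{Lip}(\chi_C).\qquad∎$$

The next lemma adapts the random partitions of [21] to variable radii; see also [22].

**Lemma A.3.** Let $r_i>0$ satisfy $|r_i-r_{i'}|\le\mathrm d_G(i,i')$. There is a cover in which each vertex belongs to at most $J=\lceil8\ln(2n)\rceil$ patches, and each patch $C$ has a center $o$ with
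$$C\subseteq B(o,r_o/4),\qquad \mathrm{Lip}(\chi_C)\le1000H_n/r_o.$$

*Proof.* Draw a uniformly random ordering of the vertices and, independently, $\vartheta$ uniform on $[1/8,1/4]$. Assign each vertex $i$ to the first $o$ with $\mathrm d_G(o,i)\le\vartheta r_o$. This partitions $[n]$ into clusters.

Fix $i$ and let $t=r_i/(64H_n)$. Call $i$ *padded* if $B(i,t)$ lies in one cluster. Say that $o$ *touches* if
$$\vartheta\ge\alpha_o:=(\mathrm d_G(o,i)-t)/r_o.$$
The vertex $i$ itself touches. Any $o$ that can touch satisfies $r_i\le\frac54r_o+t$, so $r_o\ge r_i/2$. If the first touching vertex $o$ has $\vartheta\ge\alpha_o+2t/r_o$, then $i$ is padded.

Rank the vertices by increasing $\alpha_o$. When the vertex of rank $k$ touches, so do all vertices of lower rank. Given $\vartheta$, it is therefore the first touching vertex with probability at most $1/k$. Thus
$$\mathbb P(i\text{ is not padded})\le\sum_{k=1}^n\frac1k\cdot\frac{32t}{r_i}=\frac12.$$
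Draw $J$ independent partitions. By Hoeffding's inequality, with probability at least $1-ne^{-J/8}\ge\frac12$, every vertex is padded in at least $J/4$ of them. Fix such partitions.

For each of their clusters $C$, with center $o$, put
$$\phi_C(i)=\min\{1,\ 128H_n\,\mathrm d_G(i,[n]\setminus C)/r_o\}.$$
For $i\in C$ we have $\frac34r_o\le r_i\le\frac54r_o$, so $\phi_C(i)=1$ when $i$ is padded in $C$. The vector $\phi(i)=(\phi_C(i))_C$ therefore has norm at least $\sqrt J/2$. Define $\chi_C(i)=\phi_C(i)/\|\phi(i)\|$.

The Lipschitz bound is trivial if $r_o<4$. Otherwise, take an edge $ii'$ with $i\in C$. Both $r_i$ and $r_{i'}$ are at least $r_o/2$. Each of the at most $2J$ clusters containing $i$ or $i'$ therefore has a center $o'$ with $r_{o'}\ge\frac25r_o$. Hence
$$\|\phi(i)-\phi(i')\|\le320\sqrt{2J}\,H_n/r_o.$$
Normalization is $(2/\sqrt J)$-Lipschitz on vectors of norm at least $\sqrt J/2$. Since $640\sqrt2<1000$, the bound follows. ∎

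The last lemma hides a vector behind a product of random rotations. Related arguments appear in [24, 25].

**Lemma A.4.** Let $U_1,\dots,U_K$ be independent Haar orthogonal matrices of order $N>T$, and let $e_0$ be a fixed unit vector. A deterministic adaptive procedure runs for at most $T$ rounds. In each round it chooses at most one query for each $l$, either *forward* ($U_lv$) or *backward* ($U_l^\top v$), and then receives all answers. Finally it outputs $\hat e$ with $\|\hat e\|\le1$.

Let $\mathcal C$ be the event that there are rounds $s_1<\dots<s_K$ such that round $s_l$ contains a forward query to $U_l$. Then
$$\mathbb E\big[|\langle\hat e,U_K\cdots U_1e_0\rangle|\,\mathbf 1_{\mathcal C^c}\big]\le\frac{K+T^K(2KT+1)^2}{\sqrt{N-T}}.$$

*Proof.* Past answers determine $U_l$ on a subspace $Q_l$. Replace a forward query by its normalized component orthogonal to $Q_l$. Replace a backward query by its normalized component orthogonal to $U_lQ_l$. Omit the query if this component vanishes. The original answers can be reconstructed from the new ones.

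A query to $U_l$ in round $s$ now produces unit vectors $p_{l,s}$ and $p'_{l,s}=U_lp_{l,s}$, one of which is the answer. Let $V_l=\sum_sp'_{l,s}p_{l,s}^\top$. By induction and the invariance of Haar measure, the matrices remain independent given the past, and $U_l-V_l$ is a uniformly random isometry from $Q_l^\perp$ onto $(U_lQ_l)^\perp$.

List $e_0$ and then the vectors round by round, with queries before answers in each round. Given the earlier vectors, each answer is uniform on the unit sphere of a subspace of dimension at least $N-T$. Let $\eta$ be the largest absolute inner product between an answer and an earlier vector. Then
$$\mathbb E\eta\le(2KT+1)^2/\sqrt{N-T}.$$

Expand $V_K\cdots V_1e_0$ into at most $T^K$ terms. With $s_0=0$ and $p'_{0,0}=e_0$, each term has norm
$$\prod_{l=1}^K|\langle p_{l,s_l},p'_{l-1,s_{l-1}}\rangle|.$$
On $\mathcal C^c$, take the least $l$ for which query $(l,s_l)$ is backward or $s_l\le s_{l-1}$. Then $p'_{l-1,s_{l-1}}$ is $e_0$ or an answer. There are two cases:

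- If the query is backward, then $p_{l,s_l}$ is an answer, so the later of the two vectors is an answer.
- Otherwise $l\ge2$, and the answer $p'_{l-1,s_{l-1}}$ is listed after $p_{l,s_l}$.

In both cases the factor is at most $\eta$. Thus $\|V_K\cdots V_1e_0\|\le T^K\eta$ on $\mathcal C^c$.

Finally,
$$U_K\cdots U_1-V_K\cdots V_1=\sum_lV_K\cdots V_{l+1}(U_l-V_l)U_{l-1}\cdots U_1.$$
Condition on the transcript and on $U_1,\dots,U_{l-1}$. The vector $(U_l-V_l)U_{l-1}\cdots U_1e_0$ is then uniform on a sphere of radius at most one, in dimension at least $N-T$. So the $l$-th term contributes at most $1/\sqrt{N-T}$ to the expected absolute inner product with $\hat e$. ∎

## B Convergence analysis of TAPER-CD

### B.1 The proof of Theorem 3.1

Condition on the current state. Let $\xi_C$, $\eta_C$ and $\Gamma_C$ be the vectors that would be computed if $C$ were drawn. Put
$$e=\tilde z-z^\natural,\qquad \varphi=\Delta_f(\cdot,x^\natural),\qquad p=\nabla\varphi(\hat x),\qquad \delta=\sum_{t\ge1}\delta_t,\qquad \omega_C=\xi_C+X_Ce.$$
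Then $\hat g-\nabla f(x^\natural)=p-\delta$.

**One patch.** We drop the index $C$. By (5), $\zeta^\natural=-Sz^\natural-\nabla f(x^\natural)$ belongs to $\partial\psi(z^\natural)$. Multiply the strong monotonicity inequality of each $\partial\psi_v$ by $\chi(v)^2$ and sum over the patch. This gives
$$\langle X(\zeta-\zeta^\natural),\omega\rangle\ge\|\omega\|^2.$$
By (7),
$$X(\zeta-\zeta^\natural)=\eta-X(p-\delta)-XSe-PS\xi-\lambda\xi.$$
Since $S$ is skew-symmetric and $P\omega=\omega$,
$$\langle XSe+PS\xi+\lambda\xi,\ \xi+Xe\rangle=\lambda\|\xi\|^2+\langle\Gamma,e\rangle+\langle Se,X^2e\rangle.$$
Combining these three relations yields

$$\langle X(p-\delta),\omega\rangle+\langle\Gamma,e\rangle\le\langle\eta,\omega\rangle-\|\omega\|^2-\lambda\|\xi\|^2-\langle Se,X^2e\rangle.\tag{10}$$

We have $\langle\eta,\omega\rangle\le\|\xi\|^2+\frac14\|\omega\|^2$ and $\|Xe\|^2\le\frac32\|\omega\|^2+3\|\xi\|^2$. Therefore
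$$\langle\eta,\omega\rangle-\|\omega\|^2\le\tfrac52\|\xi\|^2-\tfrac12\|Xe\|^2.$$

**All patches.** The last terms in (10) cancel when summed, because
$$\sum_C\langle Se,X_C^2e\rangle=\langle Se,e\rangle=0.$$
Young's inequality and the last condition in (6) give
$$\sum_C\langle X_C\delta,\omega_C\rangle\le\langle\delta,e\rangle+\sum_C\frac{\lambda_C}4\|\xi_C\|^2+\sum_t\frac{\|\delta_t\|^2}{\nu_t}.$$
Since $\frac52\le\lambda_C/4$, we obtain

$$\sum_C\Big[\langle X_Cp,\omega_C\rangle+\langle\Gamma_C,e\rangle+\frac{\lambda_C}2\|\xi_C\|^2\Big]-\langle\delta,e\rangle-\sum_t\frac{\|\delta_t\|^2}{\nu_t}\le-\frac12\|e\|^2.\tag{11}$$

**The distance term.** Lemma A.2 and (6) give $\|\Gamma_C\|\le2\lambda_C\|\xi_C\|$. Writing $+$ for the next state, we get

$$\mathbb E\tfrac12\|e^+\|^2\le\tfrac12\|e\|^2+\tau\sum_C\Big[\langle\Gamma_C,e\rangle+\frac{2\lambda_C}5\|\xi_C\|^2\Big]-\tau\langle\delta,e\rangle+\tau\sum_t\frac{\|\delta_t\|^2}{10\nu_t}.\tag{12}$$

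**The function terms.** Let $\Pi=\sum_t\pi_t$ and $\Psi=\varphi(\bar x)+\sum_t\varphi(s^t)$. Lemma A.1 and $\sigma(C)\le\lambda_C$ give
$$\mathbb E\Psi^+\le(1+\Pi)\varphi(\hat x)+\sum_t(1-\pi_t)\varphi(s^t)+\tau\sum_C\Big[\langle p,X_C\xi_C\rangle+\frac{\lambda_C}{10}\|\xi_C\|^2\Big].$$

Apply the identity $\varphi(\hat x)=\varphi(u)-\Delta_f(u,\hat x)+\langle p,\hat x-u\rangle$ at $u=\bar x$, $s^t$ and $x^\natural$, with weights $1-\theta$, $\pi_t-\theta$ and $\tau$. These weights are nonnegative and sum to $1+\Pi$. By the definition of $\hat x$,
$$(1+\Pi)\varphi(\hat x)\le(1-\theta)\varphi(\bar x)+\sum_t(\pi_t-\theta)\big[\varphi(s^t)-\Delta_f(s^t,\hat x)\big]+\tau\langle p,e\rangle.$$
Now $\pi_t-\theta\ge4\tau\nu_t$, and Lemma A.1 gives $\Delta_f(s^t,\hat x)\ge\|\delta_t\|^2/(2\nu_t^2)$. Hence

$$\mathbb E\Psi^+\le(1-\theta)\Psi+\tau\sum_C\Big[\langle X_Cp,\omega_C\rangle+\frac{\lambda_C}{10}\|\xi_C\|^2\Big]-2\tau\sum_t\frac{\|\delta_t\|^2}{\nu_t}.\tag{13}$$

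Adding (12) and (13) and using (11), we conclude that
$$\mathbb E\Phi^+\le(1-\theta)\Psi+\tfrac{1-\tau}2\|e\|^2\le(1-\theta)\Phi.\qquad∎$$

### B.2 The proof of Proposition 3.2

On the range of $P_C$, let $S_C=P_CSP_C$ and
$$\mathcal T(\xi)=X_C\big(\partial\psi(\tilde z+X_C^{-1}\xi)+\hat g+S\tilde z\big)+\lambda_C\xi.$$
This is the subdifferential of a separable, $\lambda_C$-strongly convex function. Its resolvent takes one proximal operation per block. Let $\xi^*$ be the zero of $\mathcal T+S_C$.

Starting from $\xi=0$, run Tseng's iteration [14] with $\gamma=1/(2b+2\lambda_C)$:
$$\xi'=(I+\gamma\mathcal T)^{-1}(\xi-\gamma S_C\xi),\qquad \xi^+=\xi'-\gamma S_C(\xi'-\xi).$$
Then $\eta=(\xi-\xi^+)/\gamma$ belongs to $(\mathcal T+S_C)(\xi')$. Strong monotonicity and $\|\xi^+-\xi'\|\le\frac12\|\xi-\xi'\|$ give
$$\begin{aligned}\|\xi^+-\xi^*\|^2&\le\|\xi-\xi^*\|^2-\tfrac34\|\xi-\xi'\|^2-2\gamma\lambda_C\|\xi'-\xi^*\|^2\\&\le(1-\gamma\lambda_C/2)\|\xi-\xi^*\|^2.\end{aligned}$$
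In particular, $\|\eta\|\le2\|\xi-\xi^*\|/\gamma$ and $\|\xi'-\xi^*\|\le3\|\xi-\xi^*\|$.

After the stated number of steps, $\|\xi-\xi^*\|\le\gamma\|\xi^*\|/4$. Then $\|\eta\|\le\frac12\|\xi^*\|\le\|\xi'\|$, so $\xi'$ satisfies (7). ∎

### B.3 The proof of Theorem 3.3

**Accuracy.** In the scaled variables, an original saddle point satisfies $\|z^\star\|^2\le2\varepsilon$. Equation (5) adds the identity to the original monotone operator. Thus $\langle z^\natural,z^\natural-z^\star\rangle\le0$ and $\|z^\natural\|^2\le2\varepsilon$. It follows that
$$\Phi_0\le(1+(M+1)\sigma_f^2)\,\varepsilon.$$

A proximal gradient step from $u$, with step size $1/\bar L$ and an $\bar L$-smooth convex part, returns $u^+$ with $F_\varepsilon(u^+)\le F_\varepsilon(x)+\frac{\bar L}2\|u-x\|^2$ for all $x$ [23, Lemma 2.3]. By Theorem 3.1 and the choice of $K$,

$$\mathbb EF_\varepsilon(x^{\rm out})\le\min F_\varepsilon+(\sigma_f^2+b^2)e^{-\ell}\Phi_0\le F^\star+\tfrac32\varepsilon.\tag{14}$$

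Here we used $\min F_\varepsilon\le F^\star+\varepsilon/2$, which follows from $h_\beta\le h$. For Lipschitz $h$ we also have $h\le h_\beta+\varepsilon/2$. This proves the error bound.

**Gradient count.** Initialization and the output step use at most $2n$ block gradients. One iteration uses
$$5\tau\Big(\sum_C\lambda_C|C\cap I_0|+\sum_t\nu_t|I_t|\Big)$$
in expectation, and $K\le2(M+1)\ell/\tau$. This proves (8).

**Choice of patches.** Put
$$r_i=b/c_i=\min_{\rho=0,1,\dots}\max\{\rho,\ b/\sigma(B(i,\rho))\}.$$
Since $B(i,\rho)\subseteq B(i',\rho+\mathrm d_G(i,i'))$, we have $|r_i-r_{i'}|\le\mathrm d_G(i,i')$. Take the cover of Lemma A.3.

Consider a patch $C$ with center $o$. The integer $\rho=\lfloor r_o/4\rfloor$ satisfies $b/\rho>c_o$, so (3) forces $\sigma(C)\le\sigma(B(o,\rho))\le c_o$. Hence
$$\lambda_C=10+1000H_nc_o$$
satisfies the first condition in (6). Moreover, $\frac34c_i\le c_o\le\frac54c_i$ for all $i\in C$.

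**Choice of groups.** Let $\mathcal N'=\max\{n,\mathcal N\}$. By (4), every set of $k$ blocks contains a block with
$$\min\{c_i,\sigma_i\sqrt k\}\le\mathcal N'/k.$$
Remove such blocks for $k=n,n-1,\dots,1$, and give rank $k$ to the block removed at stage $k$.

Put the block of rank $k$ into $I_0$ if $c_i\le\mathcal N'/k$. Then $\sum_{i\in I_0}c_i\le H_n\mathcal N'$. Every other block has $\sigma_i\le\mathcal N'k^{-3/2}$. Put it into $I_t$ when $2^{t-1}\le k<2^t$, and set $\nu_t=\mathcal N'2^{1-t}$.

There are at most $1+\log_2n$ groups, and $|I_t|\le2^{t-1}$. Therefore
$$\nu_t\ge\max\{1,\sigma(I_t)\},\qquad \nu_t|I_t|\le\mathcal N'.$$
If $i\in C\cap I_t$, then $\nu_t\le2c_i\le\lambda_C$. So (6) holds. Finally,
$$\sum_C\lambda_C|C\cap I_0|\le J\sum_{i\in I_0}(10+1250H_nc_i)=\mathcal O(\mathcal N'\log^3(2n)).$$
Substituting into (8) proves the theorem. ∎

The count of inner steps in Section 3.2 also follows. Patch $C$ is drawn at most $10(M+1)\ell\lambda_C$ times in expectation, each block lies in at most $J$ patches, and $c_i\le\max\{\sigma_i,b\}$.

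### B.4 The proof of Theorem 3.4

Estimate (14) still holds. Let $u=D\operatorname{dist}(Ax^{\rm out},\mathcal K)$. Then
$$h_\beta(Ax^{\rm out})=u^2/(2\varepsilon)\ge2u-2\varepsilon,$$
so $\mathbb E[F_0(x^{\rm out})-F^\star+2u]\le\frac72\varepsilon$. The saddle point inequality gives $F_0(x^{\rm out})-F^\star\ge-u$. The remaining claims follow. ∎

### B.5 The proofs of Corollaries 3.5 and 3.6

For Corollary 3.5, monotonicity in the original variables gives
$$\mu\|x^\natural-x^\star\|^2\le\beta\langle y^\natural,y^\star-y^\natural\rangle\le\varepsilon/4,$$
and also $\|y^\natural\|\le D$. In the scaled variables, $\|z^\natural\|^2\le2\varepsilon(1+\mu R^2/\varepsilon)$. The rest of Section B.3 is unchanged.

For Corollary 3.6, we have $|B(i,\rho)|\asymp\min\{(\rho+1)^d,n\}$ for integers $\rho\ge0$, and $\sigma\le\sigma_f\le\sigma\sqrt n$. Substituting into (3) gives $c_i\asymp E_d$ for every $i$, so $\mathcal N\asymp nE_d$.

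If $E_d=\sigma_f$, use the single patch $\chi\equiv1$. Otherwise let $\rho=\lceil(b/\sigma)^{2/(d+2)}\rceil$. Let $\phi(t)=\cos(\pi t/2)$ for $|t|<1$, and $\phi(t)=0$ elsewhere. Use the nonzero functions among
$$\chi_u(i)=\prod_{l=1}^d\phi(i_l/\rho-u_l),\qquad u\in\mathbb Z^d.$$
Their squares sum to one. Each has at most $(2\rho)^d$ vertices in its support and satisfies $\mathrm{Lip}(\chi_u)\le\pi d/(2\rho)$. Each vertex lies in at most $2^d$ patches. Thus we may take $\lambda_C=\mathcal O_d(1+E_d)$, and (8) gives the result. ∎

## C The proof of Theorem 4.1

We work in the original variables with $x^0=0$. Notation introduced here is local to this section.

Let $W$ attain (4), and set
$$q=|W|,\qquad c=\mathcal N/q\ge128,\qquad K=\lfloor c/128\rfloor,\qquad \rho=\lfloor b/c\rfloor,\qquad \kappa=R/\sqrt{3K}.$$
For $i\in W$ we have $c_i\ge c$ and $q^{-1/2}\le\sigma_i/c$. By (3), $\sigma(B(i,\rho))\ge c$, and in particular $c\le\sigma_f$.

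For $i\in W$ and $j\in B(i,\rho)$, define
$$\gamma_{ij}=\sigma_j\Big(\sum_{j'\in B(i,\rho)}\sigma_{j'}^2\Big)^{-1/2}.$$
Then $\sum_j\gamma_{ij}^2=1$ and $\gamma_{ij}\le\sigma_j/c$. Fix a walk of $\rho$ steps from $i$ to $j$, in which each step follows an edge or stays in place.

The instance passes a hidden vector through $K$ stages. In each stage, $f$ sends a rotated copy to every block of $W$. The coupling term then spreads each copy over a ball, from which $f$ collects it.

### C.1 The instance

Consider words $w$ over the alphabet $W$ with $1\le|w|\le K$. If $w$ ends in $i$, create variables
$$x_{w,j,l}\in\mathbb R^N,\qquad j\in B(i,\rho),\quad 0\le l\le\rho.$$
Place $x_{w,j,l}$ in the block reached after $l$ steps of the walk from $i$ to $j$. Give any empty block a dummy variable fixed at zero. Put
$$\omega_{w,j}=q^{-|w|/2}\gamma_{ij},\qquad \mathsf S_w=\sum_j\gamma_{ij}x_{w,j,0},\qquad \mathsf E_w=\sum_j\gamma_{ij}x_{w,j,\rho}.$$
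Let $\vartheta_0=\vartheta_\rho=1$, and $\vartheta_l=\rho^{-1/2}$ for $0<l<\rho$.

Draw independent Haar orthogonal matrices $U_w$. Fix a unit vector $e_\emptyset$, and define $e_{wi}=U_{wi}e_w$ and $\mathsf E_\emptyset=\kappa e_\emptyset$. Set
$$f(x)=\frac{\mu c^2}8\sum_{0\le|w|<K}\|\mathsf r_w\|^2,\qquad \mathsf r_w=\mathsf E_w-q^{-1/2}\sum_{i\in W}U_{wi}^\top\mathsf S_{wi}.$$
Let $g$ be the indicator of the constraints $\|x_{w,j,l}\|\le\kappa\vartheta_l\omega_{w,j}$.

If $\rho=0$, take $A=0$ and $h=0$. Otherwise define, for $1\le l\le\rho$,
$$(Ax)_{w,j,l}=\frac a{2\sqrt\rho}\Big(\frac{x_{w,j,l}}{\vartheta_l}-\frac{x_{w,j,l-1}}{\vartheta_{l-1}}\Big),\qquad h(u)=\frac D{\sqrt{K\rho}}\sum_{w,j,l}\omega_{w,j}\|u_{w,j,l}\|.$$
Only $f$ depends on the random matrices. We now check Assumption 1.

**(a)** The linear part of $x\mapsto(\mathsf r_w)_w$ is the difference of an $\mathsf E$-part and an $\mathsf S$-part, each of norm at most one. Hence $\nabla f$ is Lipschitz with constant $\mu c^2\le L_f$.

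Each $\mathsf E_w$ contains at most one variable of block $i$, with coefficient at most $\sigma_i/c$. The $\mathsf S$-part restricted to block $i$ vanishes unless $i\in W$, and then has norm $q^{-1/2}\le\sigma_i/c$. So the block constant is at most $\frac{\mu c^2}4(2\sigma_i/c)^2=L_i$.

**(b)** Each row block of $A$ involves two variables in equal or adjacent blocks. Each variable occurs in at most two row blocks, and all coefficients are at most $a/2$ in absolute value. Thus $\|A\|\le a$.

**(c)** For each $t$ we have $\sum_{|w|=t}\sum_j\omega_{w,j}^2=1$, so $h$ is $D$-Lipschitz. The point $x^\star_{w,j,l}=\kappa\vartheta_l\omega_{w,j}e_w$ has $f(x^\star)=g(x^\star)=0$ and $Ax^\star=0$. Hence $F^\star=0$. Every point of $\operatorname{dom}g$ has squared norm at most $K\kappa^2\sum_l\vartheta_l^2\le3K\kappa^2=R^2$.

### C.2 An accurate point must correlate with the last stage

For $1\le t\le K$, define
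$$\alpha_t=q^{-t/2}\sum_{|w|=t}\langle e_w,\mathsf E_w\rangle,\qquad \alpha_t'=q^{-t/2}\sum_{|w|=t}\langle e_w,\mathsf S_w\rangle,$$
and let $\alpha_0=\kappa$. We have $q^{-t/2}\sum_{|w|=t}\langle e_w,\mathsf r_w\rangle=\alpha_t-\alpha'_{t+1}$. The Cauchy–Schwarz and triangle inequalities give
$$f(x)\ge\frac{\mu c^2}{8K}\Big(\sum_{t=0}^{K-1}|\alpha_t-\alpha'_{t+1}|\Big)^2,\qquad h(Ax)\ge\frac{aD}{2\rho\sqrt K}\sum_{t=1}^K|\alpha_t'-\alpha_t|.$$
The second inequality is needed only for $\rho\ge1$, since $\alpha_t'=\alpha_t$ when $\rho=0$.

If $\alpha_K\le\kappa/2$, then one of the two sums is at least $\kappa/4$. In the first case,
$$f(x)\ge\frac{c^2\varepsilon}{384K^2}>42\varepsilon.$$
In the second case, since $aRD=b\varepsilon$ and $b/\rho\ge c\ge128K$,
$$h(Ax)\ge\frac{b\varepsilon}{8\sqrt3\,\rho K}>9.2\,\varepsilon.$$
Therefore

$$\alpha_K\le\kappa/2\quad\Longrightarrow\quad F(x)>9.2\,\varepsilon.\tag{15}$$

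### C.3 The last stage stays hidden

We may assume that the output lies in $\operatorname{dom}g$. For $|w|=K$, let $\hat e_w=q^{K/2}\mathsf E_w/\kappa$, evaluated at the output. Then $\|\hat e_w\|\le1$ and
$$\alpha_K/\kappa=q^{-K}\sum_{|w|=K}\langle e_w,\hat e_w\rangle.$$

Since $K\ge c/256$, the expected number of calls is at most $Kq/200$. By Markov's inequality, the algorithm makes more than $T=\lfloor Kq/22\rfloor$ calls with probability at most $0.11$. Consider the truncated algorithm that stops and outputs zero in this event.

Call a word of length $K$ *covered* if it is a subsequence of the sequence of queried block indices. In every run of the truncated algorithm, the fraction of covered words is at most
$$\binom TKq^{-K}\le(\mathrm e/22)^K<0.124.$$

Fix $w=i_1\cdots i_K$. Condition on the random seed of the algorithm and on all matrices except $U_l:=U_{i_1\cdots i_l}$, $1\le l\le K$. A call $(i,x)$ can be simulated by two rounds of Lemma A.4:

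1. One backward query to each $U_l$ determines all residuals $\mathsf r_{w'}$. This gives $f(x)$ and the $\mathsf E$-part of the gradient.
2. The $\mathsf S$-part of $\nabla_if(x)$ needs only the vectors $U_{w'i}\mathsf r_{w'}$. This takes one forward query to each $U_l$ with $i_l=i$.

The event $\mathcal C$ of that lemma therefore implies that $w$ is covered. Choose $N$ large enough, depending only on $K$ and $T$. Then for every $w$,
$$\mathbb E\big[|\langle e_w,\hat e_w\rangle|\,\mathbf 1_{\{w\text{ not covered}\}}\big]\le0.01.$$

For the original algorithm, we conclude that
$$\mathbb E|\alpha_K|/\kappa\le0.11+0.124+0.01<\tfrac14.$$
Hence $\alpha_K\le\kappa/2$ with probability at least $\frac12$. By (15), $\mathbb EF(x^{\rm out})\ge4.6\,\varepsilon$, where the expectation includes the random matrices. Some fixed choice of the matrices therefore gives expected error above $4.5\,\varepsilon$.

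### C.4 The two further settings

For (c)(ii), replace $h$ by the indicator of $\{0\}$. Then $(x^\star,0)$ is a saddle point, and $D\|Ax\|$ is at least the penalty used above. The same bound follows.

For strongly convex $g$, carry out the construction with $\sqrt{\varepsilon/\mu}\le R$ in place of $R$, and add $\frac\mu2\|x\|^2$ to $g$. The objective does not decrease, and its minimum is at most $\varepsilon/2$. The expected error therefore exceeds $4\varepsilon$. ∎
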